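\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Gradient based moment closures for the radiative transfer equation:\\ the sharp resolution limit near equilibrium}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.2in}
\centerline{\bf Abstract}
\vspace{.1in}

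We determine how much a gradient based moment closure for the radiative transfer equation (RTE) in slab geometry can gain over the $P_N$ closure near equilibrium. Such a closure expresses the gradient of the moment of order $N+1$ through the gradients of the last $k+1$ retained moments. We linearize at the equilibrium of a homogeneous medium with scattering coefficient $\sigma_s$, and measure the error in the zeroth moment on a time interval $[0,T]$ for an isotropic perturbation of wave number $\xi$. For fixed $\sigma_sT$ and large $N$, there is a sharp threshold at $\xi T=R(k/N)N$, where $R$ is an explicit function increasing from $R(0)=2$ to $R(1)=2.9716\ldots$. At any fixed fraction above the threshold, every closure, hyperbolic or not, has a relative error bounded away from zero. At any fixed fraction below it, an explicit closure has an exponentially small error. This closure is symmetrizable hyperbolic, dissipative, and has physical characteristic speeds. Thus, in this setting and to leading order, hyperbolicity costs no resolution, four degrees of freedom gain nothing over $P_N$, and the largest possible gain is the factor $1.4858\ldots$. The same function $R$ gives the optimal exponential rate of convergence on the infinite time interval when $N^{-1}\log N\ll\sigma_s/\xi\ll1$.

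\section{Introduction}\label{sec:intro}

In this paper we study how far the hyperbolic machine learning (ML) closure of Huang, Cheng, Christlieb, Roberts and Yong \cite{II} can be improved. For small perturbations of equilibrium, we prove a lower bound on the error that is independent of the network and of its training. We then construct closures which show that the resulting limit on resolution is sharp.

A moment method replaces the RTE by equations for its first $N+1$ angular moments, together with a closure for the next one. The classical choice is the $P_N$ closure \cite{Cha}, which discards that moment. It works well in optically thick media. In thin media, a wave of wave number $\xi$ develops angular oscillations of frequency $\xi t$ by time $t$, and the $P_N$ model follows the zeroth moment only until $\xi t\approx2N$. Upper bounds on the errors of particular linear closures for kinetic equations can be found in \cite{BBJ,CH}.

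Gradient based ML closures were introduced in \cite{I} to do better in the thin regime. In \cite{II}, a block diagonal symmetrizer was used to make them globally hyperbolic and structurally stable in the sense of \cite{Yong}, for closures with at most four degrees of freedom. The authors expected more degrees of freedom to improve the accuracy. They also found that the non-hyperbolic closure was more accurate in one test, and that their characteristic speeds could exceed the speed of light. In \cite{III}, all $N+1$ degrees of freedom were used, with either strict hyperbolicity or weak hyperbolicity and physical speeds. Recent work treats two space dimensions, other kinetic equations and bounds on the wave speeds \cite{IV,CGHKZ,KL}. These papers establish structural properties and assess accuracy by experiment. To our knowledge, no lower bound on the error was known for this class, nor was it known what each additional degree of freedom can achieve.

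A linearized closure acts as a quadrature rule in the angular variable, and the closest earlier results belong to quadrature theory. An $n$-point Gauss rule integrates $e^{i\tau v}$ accurately on $[-1,1]$ up to $\tau\approx2n$, whereas rules built from prolate functions reach $\tau\approx\pi n$ \cite{XRY}. See \cite{HT,Tre} for this factor $\pi/2$. A closure, however, must keep the lower moment equations, and this forces a high degree of polynomial exactness. Bloom, Lubinsky and Stahl \cite{BLS1,BLS2} showed that, in a convergent sequence of interpolatory rules, half of the nodes follow the arcsine law and the other half can be distributed freely. They realized such distributions by orthogonal polynomials with varying weights. Their results concern fixed integrands and limiting distributions. Here the frequency grows with $N$, and the lower bound has to cover signed weights and complex or multiple nodes.

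Our main result is that, with $k+1$ degrees of freedom and fixed $\sigma_sT$, the best linearized closure resolves the zeroth moment for isotropic data up to $\xi T=(R(k/N)+o(1))N$ and no further. The function $R$ is given by
\begin{equation}\label{eq:R}
R(\theta)=\frac{2-\theta}{\cos\beta},\qquad
\tan\beta-\beta=\frac{\pi\theta}{2(2-\theta)},\qquad 0\le\beta<\frac\pi2,\quad 0\le\theta\le1 .
\end{equation}
The lower bound, Theorem \ref{thm:lower}, is explicit for every $N$ and does not assume hyperbolicity. The main idea is to attach to the closure a Hermitian form of rank at most $N+1$. The moment equations force many negative directions of this form, and accuracy forces many positive ones. This combines Hermite's classical use of signatures with a dimension count in the spirit of Landau \cite{Lan}. The matching closures, Theorem \ref{thm:upper}, come from rational Gauss quadrature \cite{GL,Gau}, with a choice of poles that attains \eqref{eq:R}. They have a symmetrizer of exactly the form sought in \cite{II}, and their speeds lie in $(-1,1)$. Corollary \ref{cor:threshold} locates the threshold more precisely. At the error tolerance $N^{-2}$, it is at most $2N+O(N^{1/3})$ for the four degrees of freedom of \cite{II}, and it is $2N+(1+o(1))(3\pi k/4)^{2/3}N^{1/3}$ for $\log N\ll k\ll N$. Corollary \ref{cor:rate} treats the infinite time interval with weak scattering.

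The paper is organized as follows. Section \ref{sec:limit} introduces the model and states the lower bound. Section \ref{sec:construction} constructs the optimal closures and derives the sharp asymptotics. Section \ref{sec:examples} evaluates the results in two examples, and Section \ref{sec:conclusion} contains concluding remarks. The longer proofs are in the appendices.

\section{Resolution limit of gradient based closures}\label{sec:limit}

In this section, we first recall the closure model and define its error near equilibrium. We then state the lower bound.

\subsection{Closure model and its linearization}

We consider the gray RTE in slab geometry with a constant scattering coefficient $\sigma_s\ge0$:
\begin{equation}\label{eq:rte}
\partial_tf+v\partial_xf=\sigma_s\,(I(f)-f),\qquad I(f)=\frac12\int_{-1}^1f\,dv .
\end{equation}
We omit absorption. For closures that are invariant under scaling of $f$, a constant absorption coefficient $\sigma_a$ is removed by the factor $e^{\sigma_at}$. The Legendre moments $m_j=I(fP_j)$ satisfy
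\begin{equation}\label{eq:moments}
\partial_tm_j+\frac{j}{2j+1}\partial_xm_{j-1}+\frac{j+1}{2j+1}\partial_xm_{j+1}=-\sigma_s(1-\delta_{j0})m_j .
\end{equation}
Let $N\ge1$, $0\le k\le N$ and $\bm m=(m_0,\dots,m_N)^T$, and let $\bm e_0,\dots,\bm e_N$ be the coordinate vectors. The ansatz of \cite{II} with $k+1$ degrees of freedom is
\begin{equation}\label{eq:ansatz}
\partial_xm_{N+1}=\sum_{i=N-k}^N\cN_i(\bm m)\,\partial_xm_i ,
\end{equation}
with real functions $\cN_i$. It turns the first $N+1$ equations of \eqref{eq:moments} into
\begin{equation}\label{eq:system}
\partial_t\bm m+A(\bm m)\partial_x\bm m=-\sigma_s(\bm m-m_0\bm e_0).
\end{equation}
The hyperbolic closure of \cite{II} has $k=3$, and the closures of \cite{I,III} have $k=N$. We write $\cA_{N,k}$ for the set of all coefficient matrices obtained from real numbers $\cN_{N-k},\dots,\cN_N$. No condition is placed on their eigenvalues.

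Take the isotropic initial condition $f=1+\delta\cos\xi x$ with $\xi>0$, and put
\[
\tau=\xi t,\qquad \Omega=\xi T,\qquad s=\sigma_s/\xi .
\]
The exact zeroth moment has the form $m_0^{\rm RTE}=1+\delta\operatorname{Re}(\rho(\tau)e^{i\xi x})$. The linearization of \eqref{eq:system} at $\bm e_0$ has the matrix $A=A(\bm e_0)\in\cA_{N,k}$. Its solution is $\bm e_0+\delta\operatorname{Re}(\bm w(\tau)e^{i\xi x})$, where
\begin{equation}\label{eq:ode}
\bm w'=-(iA+s)\bm w+s\rho_A\bm e_0,\qquad \rho_A=\bm e_0^T\bm w,\qquad \bm w(0)=\bm e_0 .
\end{equation}
For $0\le s\le1/\pi$, that is, for wavelengths of at most two mean free paths, we define the relative error
\begin{equation}\label{eq:error}
\cE_A(\Omega)=\frac{\|\rho_A-\rho\|_{L^2(0,\Omega)}}{\|\rho\|_{L^2(0,\Omega)}},\qquad 0<\Omega\le\infty .
\end{equation}
The denominator is finite by Lemma \ref{lem:volterra}. A lower bound on $\cE_A$ passes to the nonlinear model as follows.

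\begin{prop}\label{prop:nonlinear}
Let the functions $\cN_i$ be continuous at $\bm e_0$, and let $T<\infty$ and $s\le1/\pi$. Suppose that, for small $\delta>0$, \eqref{eq:system} has $C^1$ solutions $\bm m^\delta$ on $[0,T]$, of period $2\pi/\xi$ in $x$, with initial values $(1+\delta\cos\xi x)\bm e_0$ and with $\|\bm m^\delta-\bm e_0\|_\infty+\|\partial_x\bm m^\delta\|_\infty=O(\delta)$. Then, in the norm of $L^2((0,2\pi/\xi)\times(0,T))$,
\[
\liminf_{\delta\to0}\frac{\|m_0^\delta-m_0^{\rm RTE}\|}{\|m_0^{\rm RTE}-1\|}\ge\cE_{A(\bm e_0)}(\xi T).
\]
\end{prop}
\begin{proof}
Consider the spatial mean of $2\delta^{-1}\bm m^\delta e^{-i\xi x}$. As a function of $\tau$, it satisfies \eqref{eq:ode} up to a residual bounded by $2(\delta\xi)^{-1}\|A(\bm m^\delta)-A(\bm e_0)\|_\infty\|\partial_x\bm m^\delta\|_\infty=o(1)$. Hence it converges uniformly to $\bm w$. The claim follows because projection onto the span of $\cos\xi x$ and $\sin\xi x$ does not increase the numerator.
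\end{proof}

If the $\cN_i$ are smooth and $A(\bm e_0)$ is real diagonalizable, then its eigenvalues are simple \cite[Theorem 2.4]{III}. The system then has a smooth symmetrizer near $\bm e_0$, and the required solutions exist by the standard $H^2$ energy estimate \cite[Chapter 2]{Maj}. This covers the hyperbolic network of \cite{II}, which is built from $\tanh$ and softplus functions.

\subsection{Lower bound}

Throughout the paper, $d=2N-k$, so that $N\le d\le2N$. For $\Lambda\ge d$, define
\begin{equation}\label{eq:Phi}
\Phi_d(\Lambda)=\frac1\pi\Big(\sqrt{\Lambda^2-d^2}+d\arcsin\frac d\Lambda\Big)
=\frac1{2\pi}\int_{-1}^1\max\Big\{\Lambda,\frac{d}{\sqrt{1-v^2}}\Big\}\,dv .
\end{equation}
Informally, the two entries of the maximum are the densities of characteristic speeds required by accuracy and by the moment equations. We have $\Phi_d(d)=d/2$ and $\pi\Phi_d'(\Lambda)=\sqrt{1-d^2/\Lambda^2}$. Thus there are unique $\Omega_*\ge d$ and $\beta\in[0,\pi/2)$ with
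\begin{equation}\label{eq:Omega}
\Phi_d(\Omega_*)=N,\qquad \cos\beta=d/\Omega_* .
\end{equation}
The first equation is equivalent to $d(\tan\beta-\beta)=\pi k/2$. Therefore $\Omega_*=R(k/N)N$, with $R$ and $\beta$ as in \eqref{eq:R}. Since \eqref{eq:Phi} increases in both $d$ and $\Lambda$, the function $R$ is increasing. Evaluation at $\theta=0$ and $\theta=1$ gives $2N\le\Omega_*<3N$ and $\beta<1.23$.

\begin{thm}\label{thm:lower}
Let $A\in\cA_{N,k}$, $0\le s\le1/\pi$ and $d\le\Lambda\le\Omega\le\infty$ with $\Lambda$ finite. Then
\begin{equation}\label{eq:lower}
\cE_A(\Omega)\ge\frac{e^{-s\Lambda}}{20}\,\Delta^{3/2},\qquad
\Delta=\frac{\pi\,(\Phi_d(\Lambda)-N-6)_+}{\Lambda}.
\end{equation}
For $s=0$, the constant $1/20$ can be replaced by $1/4$. In particular, if $0<\eta\le1$, $N\ge100\,\eta^{-3/2}$ and $\Omega\ge(1+\eta)\Omega_*$, then
\begin{equation}\label{eq:lower-eta}
\cE_A(\Omega)\ge\frac{\eta^{9/4}}{400}\,e^{-(1+\eta)s\Omega_*}.
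\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

For finite $T$, the exponential in \eqref{eq:lower-eta} is at least $e^{-\sigma_sT}$. This gives a lower bound that does not depend on $N$ or $k$.

\begin{rem}\label{rem:scope}
Some regularity at equilibrium is needed to transfer Theorem \ref{thm:lower} to a nonlinear closure. The closure derived in \cite[Section 2.2]{I} is exact for free streaming with isotropic data, but it has a multiple of $m_2$ in a denominator and is singular at $\bm e_0$. The theorem also leaves room for larger gains on a particular family of data of finite amplitude. It limits any error bound that is to hold uniformly as the amplitude tends to zero.
\end{rem}

\section{Construction of optimal closures}\label{sec:construction}

In this section, we construct closures with constant coefficients that are accurate up to $(1-\eta)\Omega_*$. We then combine the two bounds.

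\subsection{Hyperbolic closure with physical speeds}

Fix $0<\eta<1$ and set
\begin{equation}\label{eq:param}
y=\frac{\eta}{8(\beta+\sqrt\eta)},\qquad M=\lceil k/2\rceil,\qquad
\psi(\vartheta)=(\Omega_*|\sin\vartheta|-d)_+ .
\end{equation}
By \eqref{eq:Omega}, $\int_0^\pi\psi=2d(\tan\beta-\beta)=\pi k$. Define angles $\vartheta_1,\dots,\vartheta_M\in(0,\pi)$ and a polynomial $\omega$ by
\begin{equation}\label{eq:poles}
\frac1{\pi k}\int_0^{\vartheta_j}\psi=\frac{j-1/2}{M},\qquad
z_j=\cos(\vartheta_j+2iy),\qquad
\omega(v)=\prod_{j=1}^M(v-z_j)(v-\bar z_j).
\end{equation}
For $k=0$, take $\omega=1$. The polynomial $\omega$ is positive on $\mathbb R$ and has degree $2M\le k+1$.

Let $q$ be the orthogonal polynomial of degree $N+1$ for the weight $1/\omega$ on $[-1,1]$, with the same leading coefficient as $P_{N+1}$. For $i<N-k$, the polynomial $P_i\omega$ has degree at most $N$, so $I(qP_i)=0$. Hence there are real constants $\cN_i$ such that
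\begin{equation}\label{eq:q}
q=P_{N+1}-\sum_{i=N-k}^N\cN_iP_i .
\end{equation}
We use these constants in \eqref{eq:ansatz} and call the resulting matrix $A_\eta\in\cA_{N,k}$. This is the conservative closure obtained by taking $f$ to be a polynomial of degree $N$ in $v$ divided by $\omega$. A weighted polynomial ansatz, with a different and state dependent weight, also underlies the $MP_N$ model \cite{FLZ}. For $k=0$ we recover the $P_N$ closure.

\begin{thm}\label{thm:upper}
Let $N\ge1$, $0\le k\le N$, $0<\eta<1$ and $A=A_\eta$, and put
\begin{equation}\label{eq:eps}
\eps=\frac{30}{y}\exp\Big(-\frac{N\eta^2}{16(\beta+\sqrt\eta)}\Big)\le\frac{540}{\eta}\,e^{-N\eta^2/36}.
\end{equation}
\begin{enumerate}
\item[(i)] The eigenvalues of $A$ are simple and lie in $(-1,1)$. There is a symmetric positive definite matrix $A_0=\diag(D,B)$, with $D=\diag(1,3,\dots,2(N-k)+1)$ and $B\in\mathbb R^{k\times k}$, such that $A_0A$ is symmetric. For $\sigma_s>0$, the system satisfies the structural stability condition of \cite{Yong}.
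\item[(ii)] Let $\sigma_s\ge0$. Let $f_0(x)$ be a periodic isotropic initial condition, of any amplitude, whose wave numbers satisfy $|\xi|T\le(1-\eta)\Omega_*$. Then the solution of \eqref{eq:system} satisfies
\[
\|m_0(\cdot,t)-m_0^{\rm RTE}(\cdot,t)\|_{L^2}\le(1+\sigma_st)\,\eps\,\|f_0\|_{L^2},\qquad 0\le t\le T .
\]
Moreover, $\cE_A(\Omega)\le5(1+s\Omega)\sqrt N\,\eps$ if $\Omega\le(1-\eta)\Omega_*$ and $0\le s\le1/\pi$.
\item[(iii)] If $0<s\le1/\pi$ and $\eps'=\eps+2e^{-(1-\eta)s\Omega_*}\le1/4$, then $\cE_A(\infty)\le15\,\eps'/\sqrt s$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Sharp asymptotics}

For fixed $\sigma_sT$ and $\eta$, the two theorems show that the best error changes from exponentially small at $(1-\eta)\Omega_*$ to bounded below at $(1+\eta)\Omega_*$. Letting $\eta$ depend on $N$ locates the transition more precisely.

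\begin{cor}\label{cor:threshold}
Fix $b=\sigma_sT\ge0$ and $p>3/2$. Let $\Omega_{\max}(N,k)$ be the supremum of those finite $\Omega>\pi b$ for which some $A\in\cA_{N,k}$ has $\cE_A(\Omega)\le N^{-p}$, where $s=b/\Omega$. There is a constant $C=C(b,p)$ such that, for all large $N$ and all $0\le k\le N$,
\begin{equation}\label{eq:window}
-CN^{1/3}(k+\log N)^{1/6}(\log N)^{1/2}\le\Omega_{\max}(N,k)-R(k/N)N\le17N^{1/3}.
\end{equation}
The first inequality remains true if only the closures $A_\eta$ are admitted. In particular, $\Omega_{\max}\le2N+O(N^{1/3})$ for bounded $k$, and
\begin{equation}\label{eq:twothirds}
\Omega_{\max}=2N+(1+o(1))\Big(\frac{3\pi k}{4}\Big)^{2/3}N^{1/3}
\qquad\text{if }\ \frac{k}{\log N}\to\infty\ \text{ and }\ \frac kN\to0 .
\end{equation}
\end{cor}
\begin{proof}
For $\Omega_*\le u\le\Lambda$ we have $1-d^2/u^2\ge(u-\Omega_*)/\Lambda$. Integrating $\Phi_d'$ gives
\begin{equation}\label{eq:growth}
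\pi(\Phi_d(\Lambda)-N)\ge\tfrac23(\Lambda-\Omega_*)^{3/2}\Lambda^{-1/2},\qquad\Lambda\ge\Omega_* .
\end{equation}
Take $\Lambda=\Omega_*+17N^{1/3}$. For large $N$ we have $\Lambda\le4N$, and then $\Phi_d(\Lambda)\ge N+7$. By \eqref{eq:lower}, $\cE_A(\Omega)\ge\frac1{20}e^{-b}(\pi/(4N))^{3/2}>N^{-p}$ for all $\Omega\ge\Lambda$ and large $N$. This proves the second inequality.

For the first, put $u=((k+\log N)/N)^{1/3}$ and $\eta=C_1(u\log N/N)^{1/2}$ with a constant $C_1\ge1$. For large $N$ we have $N^{-2/3}\le\eta<1$, and so $1/y\le N$. Since $\beta^3/3\le\tan\beta-\beta\le\pi k/(2N)$, we have $\beta\le2u$. Also $\sqrt\eta\le\sqrt{C_1}\,u$. Therefore $\eps\le30N^{1-C_1^{3/2}/48}$. If $C_1$ is large enough, Theorem \ref{thm:upper}(ii) gives $\cE_{A_\eta}((1-\eta)\Omega_*)\le N^{-p}$. The loss $\eta\Omega_*\le3\eta N$ has the size stated in \eqref{eq:window}.

The last two statements follow from the expansion $R(\theta)=2+(3\pi\theta/4)^{2/3}+O(\theta)$ of \eqref{eq:R}.
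\end{proof}

With weak scattering, the function $R$ also governs the convergence in $N$ over all times.

\begin{cor}\label{cor:rate}
Let $N\to\infty$ and $s\to0$ with $sN/\log N\to\infty$. Then, uniformly in $0\le k\le N$,
\[
\inf_{A\in\cA_{N,k}}\cE_A(\infty)=\exp\big(-(R(k/N)+o(1))\,sN\big).
\]
The same holds if only the closures $A_\eta$ are admitted. The error of the $P_N$ closure is $\exp(-(2+o(1))sN)$.
\end{cor}
\begin{proof}
Fix $\eta\in(0,1)$. By \eqref{eq:lower-eta}, $\log\cE_A(\infty)\ge-(1+\eta)s\Omega_*-O(1)$ for every $A$. Since $s\to0$, \eqref{eq:eps} gives $\eps\le e^{-3sN}$ eventually, and also $s\ge1/N$ eventually. Theorem \ref{thm:upper}(iii) then gives $\log\cE_{A_\eta}(\infty)\le-(1-\eta)s\Omega_*+O(\log N)$. Divide by $sN$, pass to the limit, and let $\eta\to0$. For $k=0$, every $A_\eta$ is the $P_N$ matrix.
\end{proof}

\begin{rem}
For $s=0$ these are also results about quadrature. Consider a rule for $I$ with $N+1$ distinct real nodes that is exact to degree $d$. Its node polynomial has the form \eqref{eq:q}, and the argument for \eqref{eq:rule} below identifies the rule with a matrix in $\cA_{N,k}$. Thus $R(k/N)N$ is the asymptotically largest bandwidth of such a rule, in the sense of Corollary \ref{cor:threshold}. For interpolatory rules the optimal constant is $R(1)=2.9716\ldots$, strictly between the Gauss constant $2$ and the prolate constant $\pi$.
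\end{rem}

\section{Examples}\label{sec:examples}

In this section, we evaluate the formulas above. No simulation is involved.

\begin{exam}[number of degrees of freedom]
Solving \eqref{eq:R} gives the following values.
\begin{center}
\begin{tabular}{c|cccccc}
$k/N$ & $0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $1$\\ \hline
$R(k/N)$ & $2.00$ & $2.30$ & $2.50$ & $2.72$ & $2.86$ & $2.97$
\end{tabular}
\end{center}
A gain over $P_N$ by a fixed factor requires $k$ proportional to $N$, and $k=N/4$ already gives half of the possible gain. In the regime of Corollary \ref{cor:rate}, the best closure of order $N$ has the same exponential rate as the $P_{N'}$ closure with $N'\approx1.486N$.
\end{exam}

\begin{exam}[seven moments]
The tests in \cite{II} use $N=6$ and $k=3$, for which $\Omega_*\approx16.3$. With $k=6$ one has $\Omega_*\approx17.8$. The training data, described in \cite{I}, contain wave numbers up to $20\pi$ and times up to $T=1$. Take $\Lambda=\Omega=20\pi$ and $\sigma_s=0$. Then $\Phi_d(\Lambda)\ge\Phi_6(20\pi)>20.09$, and Theorem \ref{thm:lower} gives
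\[
\cE_A(20\pi)\ge\tfrac14\,(8.09/20)^{3/2}>0.064\qquad\text{for every }A\in\cA_{6,6}.
\]
So every linearized gradient based closure with seven moments has an error above $6\%$ on this free streaming mode. This error is relative to the perturbation, whereas an error relative to the whole of $m_0$ can be much smaller.
\end{exam}

\section{Concluding remarks}\label{sec:conclusion}

In this paper, we found the sharp resolution limit $R(k/N)N$ for the zeroth moment of gradient based closures, linearized at the equilibrium of a homogeneous slab and started from isotropic data. The lower bound holds without hyperbolicity, and the limit is attained by closures that are symmetrizable hyperbolic, structurally stable and have physical speeds. To leading order, resolution in this setting is therefore restricted by the number of degrees of freedom and not by these structural requirements.

Several questions remain. Our results do not determine the best error at a prescribed finite amplitude, where the dependence of the closure on the state can help. The lower bound uses a real coefficient matrix and the unmodified source term, so it does not cover filtered or nonlocal closures. Finally, in several space dimensions one closure has to serve all directions of propagation, and we do not know the analogue of $R$.

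\begin{appendices}

\section{Closures as quadrature rules}\label{app:quad}

In this part, we collect the facts used in both proofs. For $A\in\cA_{N,k}$ and an entire function $\phi$, put $L(\phi)=\bm e_0^T\phi(A)\bm e_0$. Let $\bm P=(P_0,\dots,P_N)^T$, and let $q$ be defined by \eqref{eq:q} from the coefficients of $A$. The Legendre recurrence gives the identity, also used in \cite{III},
\begin{equation}\label{eq:rec}
v\bm P(v)=A\bm P(v)+\frac{N+1}{2N+1}\,q(v)\,\bm e_N .
\end{equation}
The next lemma is the classical relation between quasi-orthogonality and degree of exactness, in a form that does not require $A$ to be diagonalizable.

\begin{lem}\label{lem:exact}
We have $L(\phi)=I(\phi)$ for every polynomial $\phi$ of degree at most $d$.
\end{lem}
\begin{proof}
Starting from $I(\bm P)=\bm e_0$, induction with \eqref{eq:rec} gives
\[
I(v^j\bm P)=A^j\bm e_0+\frac{N+1}{2N+1}\sum_{i=0}^{j-1}I(v^iq)\,A^{j-1-i}\bm e_N .
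\]
Multiply by $\bm e_0^T$. We have $I(v^iq)=0$ for $i<N-k$. We also have $\bm e_0^TA^l\bm e_N=0$ for $l<N$, since $A$ vanishes above its first superdiagonal. A nonzero term in the sum therefore requires $j-1\ge2N-k$.
\end{proof}

Define the free streaming kernels and their difference by
\[
K(\tau)=I(e^{-i\tau v})=\frac{\sin\tau}{\tau},\qquad K_A(\tau)=L(e^{-i\tau v}),\qquad E=K_A-K .
\]
Note that $\|K\|_{L^2(0,\infty)}^2=\pi/2$. For $\tau\ge0$ put
\[
\kappa=e^{-s\tau}K,\qquad\kappa_A=e^{-s\tau}K_A,\qquad F=e^{-s\tau}E,\qquad\chi=\rho_A-\rho .
\]
Let $*$ denote convolution on the half line, and let $Sg=s\kappa*g$ and $S_Ag=s\kappa_A*g$. Duhamel's formula for \eqref{eq:rte} and \eqref{eq:ode} reads
\begin{equation}\label{eq:duhamel}
(1-S)\rho=\kappa,\qquad(1-S_A)\rho_A=\kappa_A .
\end{equation}

\begin{lem}\label{lem:volterra}
For all $s\ge0$,
\begin{equation}\label{eq:resolvent}
(1-S_A)\chi=F+sF*\rho,\qquad(1-S_A)(1-S)\chi=F .
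\end{equation}
If $s\le1/\pi$, then $\|S\|\le1/2$ on $L^2(0,\Omega)$ for every $\Omega\le\infty$, and
\begin{equation}\label{eq:rho}
\tfrac25\min\{1,\sqrt\Omega\}\le\|\rho\|_{L^2(0,\Omega)}\le2\sqrt{\pi/2}.
\end{equation}
\end{lem}
\begin{proof}
The first identity follows by subtracting the equations in \eqref{eq:duhamel}. Since convolutions commute, the left side of the second equals $(1-S)\kappa_A-(1-S_A)\kappa=F$. For $0<s\le1/\pi$, the Cauchy--Schwarz inequality gives $s\|\kappa\|_{L^1}\le\sqrt{\pi s}/2\le1/2$. Young's inequality then bounds $S$, and $\frac23\|\kappa\|\le\|\rho\|\le2\|\kappa\|$ in $L^2(0,\Omega)$. Finally, $|\kappa|\le|K|$, and $\kappa\ge e^{-1/\pi}\sin1>3/5$ on $[0,1]$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may assume $\Phi_d(\Lambda)>N+6$, so that $\Lambda>d$. Put $\alpha=\arcsin(d/\Lambda)$ and $a=\cos\alpha\in(0,1)$. Then
\[
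\pi\Phi_d(\Lambda)=a\Lambda+d\alpha .
\]
Since $d\alpha\le\pi N$, we have $a\Lambda/\pi>6$ and $\Delta\le1$. Unmarked norms in this appendix are those of $L^2(0,\Lambda)$.

\medskip\noindent\emph{Step 1: a Hermitian form of small rank.}
For an entire function $\phi$, let $\phi^*(z)=\overline{\phi(\bar z)}$. Since $A$ is real, $L(\phi^*)=\overline{L(\phi)}$. Hence
\[
Q(\phi_1,\phi_2)=L\big((a^2-v^2)\phi_1\phi_2^*\big)=\bm e_0^T(a^2-A^2)\,\phi_2^*(A)\,\phi_1(A)\bm e_0
\]
is a Hermitian form on the space of entire functions. If $\phi_1(A)\bm e_0=0$, then $Q(\phi_1,\cdot)=0$. So $Q$ descends to a quotient space of dimension at most $N+1$. Let $n_+$ and $n_-$ be the largest dimensions of subspaces on which $Q$ is positive definite and negative definite, respectively. By Sylvester's law of inertia,
\begin{equation}\label{eq:inertia}
n_++n_-\le N+1 .
\end{equation}

\medskip\noindent\emph{Step 2: negative directions.}
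Let $r=\lfloor d/2\rfloor+1$. Let $x_1>\dots>x_r$ and $c_1,\dots,c_r>0$ be the nodes and weights of the Gauss--Legendre rule for $I$. If $\phi$ is a polynomial of degree at most $r-2$, then $(a^2-v^2)\phi\phi^*$ has degree at most $2r-2\le d$. By Lemma \ref{lem:exact} and the exactness of the Gauss rule,
\[
Q(\phi,\phi)=\sum_{j=1}^rc_j(a^2-x_j^2)|\phi(x_j)|^2 .
\]
Let $r'$ be the number of nodes with $|x_j|>a$. The polynomials of degree at most $r-2$ that vanish at the other $r-r'$ nodes form a space of dimension at least $r'-1$. The form $Q$ is negative definite there, since a nonzero element cannot vanish at all $r$ nodes.

Bruns' inequality \cite[Theorem 6.21.2]{Sze} states that $\arccos x_j<2j\pi/(2r+1)$. Together with the symmetry of the nodes, it gives $r'\ge2\lfloor(2r+1)\alpha/(2\pi)\rfloor\ge d\alpha/\pi-2$. Thus $n_-\ge d\alpha/\pi-3$, and \eqref{eq:inertia} yields
\begin{equation}\label{eq:nplus}
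n_+\le N+4-d\alpha/\pi .
\end{equation}

\medskip\noindent\emph{Step 3: positive directions.}
Let $J=\lfloor a\Lambda/\pi\rfloor$, and let $W\subset L^2(0,\Lambda)$ be the complex span of $\sin(j\pi t/\Lambda)$ for $1\le j\le J-1$. On $W$ we have $\|g'\|\le a\|g\|$. Put $\hat g(v)=\int_0^\Lambda g(t)e^{-itv}\,dt$. Functions in $W$ vanish at both endpoints, so $\widehat{g'}=iv\hat g$.

Define $(Hg)(t')=\int_0^\Lambda E(t-t')g(t)\,dt$. Then $(L-I)(\hat g\hat g^*)=\langle Hg,g\rangle$ for all $g\in L^2(0,\Lambda)$. Since $E(-\tau)=\overline{E(\tau)}$, the Hilbert--Schmidt norm satisfies $\|H\|_{\rm HS}\le\sqrt{2\Lambda}\,\|E\|$. The factor $a^2-v^2$ is negative outside $[-1,1]$, so Plancherel's theorem gives, for $g\in W$,
\[
I\big((a^2-v^2)|\hat g|^2\big)\ge\frac12\int_{\mathbb R}(a^2-v^2)|\hat g|^2\,dv=\pi\big(a^2\|g\|^2-\|g'\|^2\big).
\]
Consequently,
\begin{equation}\label{eq:Qg}
Q(\hat g,\hat g)\ge\pi\big(a^2\|g\|^2-\|g'\|^2\big)+a^2\langle Hg,g\rangle-\langle Hg',g'\rangle .
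\end{equation}

The form $g\mapsto Q(\hat g,\hat g)$ has at most $n_+$ positive eigenvalues on $W$. By \eqref{eq:nplus}, it is nonpositive on a subspace of dimension
\[
\ell\ge J-1-n_+\ge\Phi_d(\Lambda)-N-6>0 .
\]
We sum \eqref{eq:Qg} over an orthonormal basis $g_1,\dots,g_\ell$ of this subspace.

The form $a^2\|g\|^2-\|g'\|^2$ on $W$ has the eigenvalues $a^2-(j\pi/\Lambda)^2\ge a^2(J-j)/J$. Its trace on an $\ell$-dimensional subspace is at least the sum of the $\ell$ smallest eigenvalues, and hence at least $a^2\ell^2/(2J)$. The operators $\sum_i\langle\cdot,g_i\rangle g_i$ and $\sum_i\langle\cdot,g_i'\rangle g_i'$ have rank at most $\ell$, and norms at most $1$ and $a^2$. By the Cauchy--Schwarz inequality for the trace, each of the last two terms of \eqref{eq:Qg} therefore contributes at most $a^2\sqrt\ell\,\|H\|_{\rm HS}$ in absolute value. We obtain
\[
\frac{\pi\ell^2}{2J}\le2\sqrt\ell\,\sqrt{2\Lambda}\,\|E\| .
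\]
With $J\le\Lambda/\pi$ and $\pi\ell/\Lambda\ge\Delta$, this becomes
\begin{equation}\label{eq:Elower}
\|E\|\ge\tfrac14\sqrt{\pi/2}\;\Delta^{3/2}.
\end{equation}
For $s=0$ we have $\chi=E$ and $\rho=K$, so \eqref{eq:lower} follows with the constant $1/4$.

\medskip\noindent\emph{Step 4: scattering.}
The second identity in \eqref{eq:resolvent} can be written as $F=(1-S)^2\chi-sF*(1-S)\chi$. By Lemma \ref{lem:volterra}, Young's inequality and $\|F\|_{L^1(0,\Lambda)}\le\sqrt\Lambda\,\|F\|$,
\[
\|\chi\|\ge\frac{\|F\|}{\frac94+\frac32s\sqrt\Lambda\,\|F\|}.
\]
The right side increases with $\|F\|$. By \eqref{eq:Elower}, $\|F\|\ge F_0:=\frac14\sqrt{\pi/2}\,e^{-s\Lambda}\Delta^{3/2}$. Since $\sqrt{s\Lambda}\,e^{-s\Lambda}\le1/2$, $s\le1$ and $\Delta\le1$, we have $s\sqrt\Lambda\,F_0\le1/6$. Hence $\|\chi\|\ge\frac25F_0$. Dividing by the upper bound in \eqref{eq:rho} proves \eqref{eq:lower}.

Finally, take $\Lambda=(1+\eta)\Omega_*\ge2N$. By \eqref{eq:growth} and $N\ge100\,\eta^{-3/2}$,
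\[
\Delta\ge\frac23\Big(\frac{\eta}{1+\eta}\Big)^{3/2}-\frac{3\pi}{N}\ge0.14\,\eta^{3/2}.
\]
Since $0.14^{3/2}>1/20$, \eqref{eq:lower-eta} follows. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\noindent\emph{Step 1: structure of the closure.}
The zeros $\lambda_0,\dots,\lambda_N$ of the orthogonal polynomial $q$ are simple and lie in $(-1,1)$. Gauss quadrature for the weight $1/(2\omega)$ gives numbers $c_j>0$ such that
\begin{equation}\label{eq:ratgauss}
\sum_{j=0}^Nc_j\phi(\lambda_j)=I(\phi)\qquad\text{whenever $\omega\phi$ is a polynomial of degree at most $2N+1$.}
\end{equation}
This includes all polynomials $\phi$ of degree at most $d$. In particular, $\sum_jc_j=1$ and $\sum_jc_j\bm P(\lambda_j)=\bm e_0$. By \eqref{eq:rec}, $A\bm P(\lambda_j)=\lambda_j\bm P(\lambda_j)$. So the $\lambda_j$ are the eigenvalues of $A$, and
\begin{equation}\label{eq:rule}
L(\phi)=\sum_{j=0}^Nc_j\phi(\lambda_j).
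\end{equation}
It follows that $|K_A|\le1$ and $|E|\le2$ on $\mathbb R$.

The matrix $G=\sum_jc_j\bm P(\lambda_j)\bm P(\lambda_j)^T$ is positive definite, and $AG$ is symmetric. Thus $A_0=G^{-1}$ is a symmetrizer. If $i\le N-k$ and $l\le N$, then $P_iP_l$ has degree at most $d$, so $G_{il}=\delta_{il}/(2i+1)$. This gives the block form of $A_0$.

The Jacobian of the source is $Z=-\sigma_s\diag(0,\mathrm{Id}_N)$. For a source of this form with $\sigma_s>0$, the structural stability condition holds as soon as a symmetrizer satisfies $A_0Z+Z^TA_0\le-c\,\diag(0,\mathrm{Id}_N)$ for some $c>0$. As in \cite{II}, this follows from the block form, because $A_0=\diag(1,\widetilde A_0)$ with $\widetilde A_0$ positive definite. This proves (i).

\medskip
The next three steps prove that
\begin{equation}\label{eq:Eupper}
|E(\tau)|\le\eps=\frac{30}{y}e^{-N\eta y/2}\qquad\text{for }|\tau|\le(1-\eta)\Omega_* .
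\end{equation}
We use the inequalities $y\le1/8$, $y^2\le\eta/64$ and $\beta y\le\eta/8$, which follow from \eqref{eq:param}.

\medskip\noindent\emph{Step 2: a contour integral.}
Let $\Sigma$ be the set of the $2M$ points $e^{-2y\pm i\vartheta_j}$. We use the classical Chebyshev--Markov rational function $\cT$, defined by
\[
\cB(\zeta)=\zeta^{2N+2-2M}\prod_{b\in\Sigma}\frac{\zeta-b}{1-\bar b\zeta},\qquad
\cT(z)=\frac12\Big(\cB(\zeta)+\frac1{\cB(\zeta)}\Big),\qquad z=\frac12\Big(\zeta+\frac1\zeta\Big).
\]
Since $\Sigma$ is closed under conjugation, $\cB(1/\zeta)=1/\cB(\zeta)$. So $\cT$ is a rational function of $z$. It has simple poles at the $z_j$ and $\bar z_j$, and a pole of order $2N+2-2M$ at infinity. Hence $\omega\cT$ is a polynomial of degree $2N+2$. Also $|\cT|\le1$ on $[-1,1]$.

Let $\Gamma$ be the positively oriented ellipse corresponding to $\zeta=e^{-y+i\vartheta}$, and put $V(\vartheta)=-\log|\cB(e^{-y+i\vartheta})|>0$. On $\Gamma$ we have $|\cT|\ge\sinh V$ and $|\operatorname{Im}z|=|\sin\vartheta|\sinh y$. The function
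\[
\phi(v)=\frac1{2\pi i}\oint_\Gamma\Big(1-\frac{\cT(v)}{\cT(z)}\Big)\frac{e^{-i\tau z}}{z-v}\,dz
\]
is integrated exactly by \eqref{eq:ratgauss}, because $\omega(v)$ times the integrand is a polynomial in $v$ of degree at most $2N+1$. For $v\in[-1,1]$, Cauchy's formula gives
\[
e^{-i\tau v}-\phi(v)=\frac1{2\pi i}\oint_\Gamma\frac{\cT(v)}{\cT(z)}\,\frac{e^{-i\tau z}}{z-v}\,dz .
\]
By the generating function of the Chebyshev polynomials $T_j$,
\[
\frac{|dz/d\vartheta|}{|z-v|}=\Big|\frac{1-\zeta^2}{1-2v\zeta+\zeta^2}\Big|=\Big|1+2\sum_{j\ge1}T_j(v)\zeta^j\Big|\le\coth\frac y2 .
\]
Both $I$ and \eqref{eq:rule} are probability measures on $[-1,1]$. Therefore
\begin{equation}\label{eq:contour}
|E(\tau)|\le2\coth\frac y2\;\max_\vartheta\frac{\exp(|\tau|\,|\sin\vartheta|\sinh y)}{\sinh V(\vartheta)} .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for $V$.}
Direct computation gives
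\[
V(\vartheta)=(2N+2-2M)y+\sum_{j=1}^M\big(\gamma(\vartheta-\vartheta_j)+\gamma(\vartheta+\vartheta_j)\big),\qquad
\gamma(u)=\frac12\log\frac{\cosh3y-\cos u}{\cosh y-\cos u}.
\]
The function $\gamma$ is positive, even, and decreasing on $[0,\pi]$. Its mean over a period is $y$, because the mean of $\log(\cosh c-\cos u)$ is $c-\log2$ for $c>0$. Moreover,
\begin{equation}\label{eq:gamma}
e^{\gamma(0)}=1+2\cosh y\le3.02,\qquad\gamma(u)\le\frac{\sinh2y\,\sinh y}{1-\cos u},
\end{equation}
where the last inequality uses $\log(1+x)\le x$.

Suppose $k\ge1$. On $[-\pi,\pi]$, compare the counting measure of the points $\pm\vartheta_j$ with the measure of density $M\psi/(\pi k)$. This density is at least $\psi/(2\pi)$. By \eqref{eq:poles}, the two measures have the same mass, and their distribution functions differ by at most $1/2$. The variation of $\gamma$ over a period is at most $2\gamma(0)$. Integration by parts, together with $2N+2-2M\ge d$, gives
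\begin{equation}\label{eq:disc}
V(\vartheta)\ge y\,d+U(\vartheta)-\gamma(0),\qquad U(\vartheta)=\frac1{2\pi}\int_{-\pi}^\pi\gamma(u)\psi(\vartheta-u)\,du .
\end{equation}

Next, we claim that
\[
2\psi(\vartheta)-\psi(\vartheta+u)-\psi(\vartheta-u)\le2\Omega_*\min\{1-\cos u,\ 1-\cos\beta\}.
\]
The second bound follows from $0\le\psi\le\Omega_*(1-\cos\beta)$. The first is trivial if $\psi(\vartheta)=0$. Otherwise we may assume by symmetry that $\psi(\vartheta)=\Omega_*\sin\vartheta-d$, and the bound follows from $\psi(\vartheta\pm u)\ge\Omega_*\sin(\vartheta\pm u)-d$. Using the claim and \eqref{eq:gamma}, we find
\begin{align*}
y\psi(\vartheta)-U(\vartheta)
&=\frac1{2\pi}\int_0^\pi\gamma(u)\big(2\psi(\vartheta)-\psi(\vartheta+u)-\psi(\vartheta-u)\big)\,du\\
&\le\frac{\Omega_*}{\pi}\sinh2y\,\sinh y\,\Big(\beta+(1-\cos\beta)\cot\frac\beta2\Big)\\
&\le3.9\,N\beta y^2\le0.49\,N\eta y .
\end{align*}
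In the last line we used $(1-\cos\beta)\cot(\beta/2)=\sin\beta\le\beta$, $\Omega_*\le3N$ and $\sinh2y\,\sinh y\le2.03y^2$.

Put $h(\vartheta)=d+\psi(\vartheta)=\max\{d,\Omega_*|\sin\vartheta|\}\ge N$. With \eqref{eq:disc}, we have shown that
\begin{equation}\label{eq:V}
V(\vartheta)\ge y\,h(\vartheta)-0.49\,N\eta y-\gamma(0).
\end{equation}
This also holds for $k=0$, where $h=2N$ and $V=(2N+2)y$.

\medskip\noindent\emph{Step 4: proof of \eqref{eq:Eupper}.}
For $|\tau|\le(1-\eta)\Omega_*$ we have $|\tau|\,|\sin\vartheta|\le(1-\eta)h(\vartheta)$. Also
\[
y-(1-\eta)\sinh y\ge\eta y-y^3/5\ge0.99\,\eta y .
\]
Hence \eqref{eq:V} gives
\[
V(\vartheta)-|\tau|\,|\sin\vartheta|\sinh y\ge X:=\tfrac12N\eta y-\gamma(0).
\]
If $X\ge1$, then $V\ge1$ and $1/\sinh V\le2.32\,e^{-V}$. Since $2\coth(y/2)\le4.01/y$, \eqref{eq:contour} and \eqref{eq:gamma} give
\[
|E(\tau)|\le4.01\cdot2.32\cdot3.02\;y^{-1}e^{-N\eta y/2}\le\eps .
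\]
If $X<1$, then $\eps>240/(3.02\,e)>2\ge|E(\tau)|$. This proves \eqref{eq:Eupper}. The inequality in \eqref{eq:eps} follows from $\beta+\sqrt\eta<2.25$.

\medskip\noindent\emph{Step 5: scattering.}
Both $|\kappa|$ and $|\kappa_A|$ are at most $e^{-s\tau}$, and the convolution powers of $se^{-s\tau}$ of order at least one sum to the constant $s$. The Neumann series therefore gives
\[
|(1-S_A)^{-1}g(\tau)|\le|g(\tau)|+s\int_0^\tau|g| ,
\]
and the same bound holds with $S$ in place of $S_A$. By \eqref{eq:duhamel}, $|\rho|\le1$. For $0\le\tau\le(1-\eta)\Omega_*$, \eqref{eq:Eupper} gives $|F|\le\eps e^{-s\tau}$, and so $|F+sF*\rho|\le\eps$. The first identity in \eqref{eq:resolvent} now yields
\[
|\chi(\tau)|\le(1+s\tau)\,\eps,\qquad0\le\tau\le(1-\eta)\Omega_* .
\]
The closure is linear and reproduces constant data exactly. Parseval's identity thus gives the first estimate in (ii). The second follows from \eqref{eq:rho} and $\Omega\le3N$.

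For (iii), we use $|F|\le2e^{-s\tau}$ for $\tau>(1-\eta)\Omega_*$. On $(0,\infty)$ this gives $s\|F\|_{L^1}\le\eps'$ and $\|F\|_{L^2}\le\eps'/\sqrt{2s}$. Hence $\|S_A\|\le1/2+\eps'\le3/4$ on $L^2(0,\infty)$. The second identity in \eqref{eq:resolvent} gives $\|\chi\|_{L^2}\le8\|F\|_{L^2}$. By \eqref{eq:rho}, $\cE_A(\infty)\le20\,\eps'/\sqrt{2s}\le15\,\eps'/\sqrt s$. \qed

\end{appendices}

\end{document}
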